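# Remembering Rare Gains: The Minimax Regret of Sparse Bandits with Long-Term Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Luo, Diakonikolas and Wang showed in 2019 that a bandit algorithm can track a small pool of recurring arms when the loss vectors are sparse. Their regret bound grows as $T^{2/3}$ in the number of rounds $T$, and the best possible rate was left open.

We determine this rate, up to a logarithmic factor, for environments that may react to past pulls. For $K$ arms, $\rho$-sparse losses and reference sequences with $S$ segments that use $n$ distinct arms, it is
$$\min\Big\{T,\ \sqrt{SKT},\ (n\rho S)^{1/3}T^{2/3}+\sqrt{nKT}\Big\}.$$
Thus the exponent $2/3$ is necessary, but the known dependence on $n$ and $K$ is not. Our algorithm takes $O(K)$ time per round, and its bound holds with high probability against the best reference sequence in hindsight. We also determine the rate when sparsity is relaxed to a bound on the $q$-norm of the losses. It is unchanged for $q\le3$, and deteriorates for larger $q$.

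## 1 Introduction

In the adversarial bandit problem [2] a learner repeatedly pulls one of $K$ arms, and sees only the loss of that arm. Its regret after $T$ rounds is its cumulative loss minus that of a reference sequence of arms. If the reference sequence consists of $S$ constant segments, then regret of about $\sqrt{SKT}$ is attainable. This is what it would cost to learn all arms afresh on each segment.

Often the same few arms keep returning, so that the reference sequence uses only $n\ll S$ distinct arms. When all losses are observed, Bousquet and Warmuth [3] showed how to exploit this: a learner with *long-term memory* pays only once for identifying each of the $n$ arms. Their result has since been sharpened [11, 16] and extended to online convex optimisation [1].

**The Sparse Tracking Problem.** Zheng et al. [20] obtained the first long-term memory guarantee of real use under bandit feedback. They assume that each loss vector has at most $\rho$ nonzero entries, which is known to help against a single fixed arm [12, 4]. For constant $n$ and $\rho$ their regret is $O(S^{1/3}T^{2/3}+K^3\ln T)$. They leave open whether this can be improved, and what the best bound is. We answer both questions. The answer has three regimes, shown in Table 1.

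**Table 1.** The minimax regret up to a logarithmic factor, where $K_0=(n^2\rho^2T/S)^{1/3}$. Each entry is capped at $T$.

| Number of arms | Regret |
|---|---|
| $K\le K_0$ | $\sqrt{SKT}$ |
| $K_0\le K\le K_0S/n$ | $(n\rho S)^{1/3}T^{2/3}$ |
| $K_0S/n\le K$ | $\sqrt{nKT}$ |

With few arms, memory does not help. Then follows a plateau, on which additional arms cost nothing. With still more arms, the regret is as if each arm of the pool were used only once.

**Lamp Example.** The following example explains the exponent $2/3$. A safe arm pays $1/2$ in every round. Time is divided into blocks, and at the start of each block one of $G$ further arms is chosen at random and *lit*. This lamp pays $1$ per round, but it goes out once the learner has pulled it. All other arms pay nothing.

To find a lamp the learner needs about $G$ pulls, and it is paid only once. Now consider a reference sequence that uses the safe arm and one other arm. That arm is lit in one block out of $G$, and then pays throughout the block unless the learner interferes. The learner cannot know which arm it will be compared to, so to interfere it must hunt for all lamps. If the block length is a small multiple of $G^2$, this costs more than it saves. The reference sequence therefore gets ahead by about $T/G$, using about $T/G^3$ switches. With $S$ switches this is $S^{1/3}T^{2/3}$.

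**Remembering Ranges.** In the example all $G$ arms pay equally often, and none of them can be dismissed. Sparsity limits the number of arms for which this can happen. Our algorithm therefore remembers, for each arm, a *cap* on the gain that it is prepared to believe in. Arms with small caps are cheap to keep track of, and an arm that repeatedly exceeds its cap has the cap raised for good. The long-term memory resides in these caps, while the weights are updated by ordinary Fixed Share [9].

### 1.1 Overview

We fix the setting in §2 and recall the existing bounds in §3. In §4 we turn the lamp example into a lower bound for all values of the parameters. In §5 we present the algorithm and its regret bound, and combine the two bounds into our main result, Theorem 4. In §6 we replace sparsity by a bound on the $q$-norm. The two longer proofs are in the appendices.

## 2 Preliminaries

**Protocol.** We use the protocol of [20]. In each round $t=1,\dots,T$ the environment chooses a loss vector $\ell_t\in[-1,1]^K$, and simultaneously the learner draws an arm $I_t$. The learner then suffers and observes $\ell_{t,I_t}$. The environment may randomise, and $\ell_t$ may depend on $I_1,\dots,I_{t-1}$. We call $-\ell_{t,i}$ the *gain* of arm $i$. An environment is *$\rho$-sparse* if every $\ell_t$ has at most $\rho$ nonzero entries.

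**Regret.** A *reference sequence* is a sequence of arms $i_{1:T}$ with at most $S-1$ switches and at most $n$ distinct arms. The regret against it is
$$R(i_{1:T})=\sum_{t=1}^T\big(\ell_{t,I_t}-\ell_{t,i_t}\big).$$
For a class of environments we consider two minimax values:
$$\mathcal R=\inf_{\text{learner}}\ \sup_{\text{env.}}\ \max_{i_{1:T}}\ \mathbb E\,R(i_{1:T}),\qquad
\overline{\mathcal R}=\inf_{\text{learner}}\ \sup_{\text{env.}}\ \mathbb E\max_{i_{1:T}}R(i_{1:T}).$$
The first corresponds to the regret studied in [20]. Clearly $\mathcal R\le\overline{\mathcal R}$. We bound $\mathcal R$ from below and $\overline{\mathcal R}$ from above.

**Three Rates.** Throughout, the parameters are integers with $\rho\ge1$, $3\le S\le T$ and $2\le n\le\min\{S,K\}$. We write $z_+=\max\{z,0\}$ and abbreviate
$$B=\min\{T,\sqrt{SKT}\},\qquad M=(n\rho S)^{1/3}T^{2/3},\qquad D=\sqrt{nKT}.$$
Note that $D\le\sqrt{SKT}$ and $\sqrt{ST}\le M$.

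## 3 Tracking with Bandit Feedback

The Exp3.S algorithm of Auer et al. [2] has expected regret $O(\sqrt{SKT\ln(KT)})$, whatever the values of $n$ and $\rho$. Sparsity alone does not improve on this: if the pool is unrestricted, regret of order $\sqrt{SKT}$ is unavoidable already for $2$-sparse losses [20, Theorem 6]. Sparsity together with a small pool does help.

**Theorem 1** (Zheng et al. [20]). *For constant $n$ and $\rho$, the class of $\rho$-sparse environments has $\mathcal R=O(S^{1/3}T^{2/3}+K^3\ln T)$.*

For general $n$ and $\rho$, these two terms of their bound read $(\rho S)^{1/3}(nT)^{2/3}$ and $nK^3\ln T$. We use Theorem 1 only for comparison.

A separate line of work asks whether the learner needs to know $S$. There too it matters whether the environment can react to the learner [13, 15, 19]. In this paper all parameters are known.

## 4 Lamps

The lower bound in [20] already hides a short burst of gain behind a safe arm, an idea that goes back to [8, 18]. With a small pool the bursts must recur on the same arms, and the danger is that the learner identifies these arms. We avoid this by making the environment independent of the pool. Each burst is instead made worthless to the learner, by ending it on discovery.

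### 4.1 The Environment

Fix positive integers $r,G,m$ and a real number $\varepsilon$ such that
$$0<\varepsilon\le1/8,\qquad m\le G\le m/\varepsilon,\qquad rG\le K-1.\tag{1}$$
Let $\pi=\varepsilon/m$ and $L=\min\{T,\lfloor rG/(8\varepsilon)\rfloor\}$. Then $\pi G\le1$ and $L\ge1$.

Arm $K$ is the *safe arm*, and has gain $1/2$ in every round. From the other arms we form $r$ disjoint *groups* of $G$ arms each. We divide time into $\lfloor T/L\rfloor$ *blocks* of $L$ rounds, possibly followed by some leftover rounds.

At the start of each block, at most one arm in each group is lit. Each arm of the group is the lit one with probability $\pi$, and these choices are independent across groups and blocks. A lamp has gain $1$ up to and including the first round of its block in which the learner pulls it. In that case we call it *found*. A lamp that is not found has gain $1$ until its block ends. All other gains are $0$. This environment is $(r+1)$-sparse.

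**Lemma 1.** *Assume (1) and let $s\ge1$ be an integer. For every learner there are a fixed choice of lamps and a fixed sequence $i_{1:T}$, with at most $2s$ switches and at most $\min\{m,s\}+1$ distinct arms, such that*
$$\mathbb E\,R(i_{1:T})\ \ge\ \min\Big\{\frac{\varepsilon T}{8},\ \frac{srG}{64\,\varepsilon}\Big\}.$$

*Proof.* See Appendix A. ∎

### 4.2 Lower Bound

Two choices of the parameters in Lemma 1 cover all three regimes.

**Theorem 2** (Lower Bound). *For the class of $\rho$-sparse environments,*
$$\mathcal R\ \ge\ \tfrac1{512}\min\{B,\ M+D\}.$$

*Proof.* Assume first that $\rho\ge2$. Take
$$\varepsilon=\frac{\min\{B,M\}}{8T},\qquad s=\Big\lfloor\frac{S-1}2\Big\rfloor\ge\frac S4,\qquad m=n-1,$$
$$G=\min\{K-1,\lfloor m/\varepsilon\rfloor\},\qquad r=\min\{\rho-1,\lfloor (K-1)/G\rfloor\}.$$
Then (1) holds, the environment is $\rho$-sparse, and Lemma 1 yields a reference sequence. If $r=\lfloor(K-1)/G\rfloor$, then $rG\ge(K-1)/2\ge K/4$. Otherwise $r=\rho-1\ge\rho/2$ and $G<K-1$, so that $G=\lfloor m/\varepsilon\rfloor\ge n/(4\varepsilon)$. The choice of $\varepsilon$ gives $SK\ge64\varepsilon^2T$ and $n\rho S\ge512\varepsilon^3T$. Hence
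$$\frac{srG}{64\,\varepsilon}\ \ge\ \min\Big\{\frac{SK}{1024\,\varepsilon},\ \frac{n\rho S}{2048\,\varepsilon^2}\Big\}\ \ge\ \frac{\varepsilon T}{16},$$
and $\mathcal R\ge\min\{B,M\}/128$.

Next take
$$\varepsilon=\frac{\min\{B,D\}}{8T},\qquad s=\min\Big\{n-1,\Big\lfloor\frac{S-1}2\Big\rfloor\Big\}\ge\frac n4,\qquad m=G=K-1,\qquad r=1.$$
Again (1) holds and Lemma 1 yields a reference sequence. Since $nK\ge64\varepsilon^2T$, we have $srG/(64\varepsilon)\ge nK/(512\varepsilon)\ge\varepsilon T/8$. So $\mathcal R\ge\min\{B,D\}/64$. Averaging the two lower bounds gives $\mathcal R\ge\min\{B,M+D\}/256$.

For $\rho=1$ we thin out the environments constructed for $\rho=2$. In each round toss a fair coin. On heads set the gain of the safe arm to zero, and on tails set all other gains to zero. A pulled lamp goes out in either case. The resulting environment is $1$-sparse. Any learner for it can be run in the original environment, by tossing the coins privately and thinning the feedback. The coin of round $t$ is independent of $I_t$ and of the original $\ell_t$. So the expected regret in the thinned environment is exactly half that of the simulating learner in the original one. ∎

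## 5 Learning the Caps

Suppose we knew that the gain of arm $i$ never exceeds $c_i$. Then we could credit the arm with gain $c_i$ in every round, and estimate only the nonnegative shortfall $\ell_{t,i}+c_i$ by importance weighting. If the losses are also of size at most $c_i$, the usual factor $K$ in the variance becomes $\sum_i c_i^2$.

True upper bounds are of no use here, since even in a sparse environment every arm may have gain $1$ at some time. We therefore let the gains exceed the caps, and pay for the excess. This payment is due only for the $n$ arms in the pool, whereas small caps reduce the variance for all $K$ arms.

### 5.1 The Algorithm

---

**Algorithm 1.** Capped Share

**Input:** $\Delta\in[0,1]$, exploration rate $\gamma\in(0,1/2]$, learning rates $\eta,\lambda\in(0,1]$.

Set $w_{1,i}=1/K$ and $c_{1,i}=\max\{\Delta,K^{-1/2}\}$ for all $i$. For $t=1,\dots,T$:

1. With probability $\gamma$ *explore*, that is, draw $I_t$ uniformly. Otherwise draw $I_t$ from $w_t$. Let $p_{t,i}=(1-\gamma)w_{t,i}+\gamma/K$.
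2. Observe $\ell_{t,I_t}$ and put
$$u_{t,i}=\eta\,(\ell_{t,i}+c_{t,i})_+\,\frac{\mathbf 1\{I_t=i\}}{p_{t,i}}.$$
3. Update the weights, where $Z_t$ normalises $v_t$ to sum to one:
$$v_{t,i}=\frac{w_{t,i}\,e^{\eta c_{t,i}}}{Z_t\,(1+u_{t,i})},\qquad w_{t+1,i}=\Big(1-\frac1T\Big)v_{t,i}+\frac1{KT}.$$
4. If this round explored and the gain $g=-\ell_{t,I_t}$ exceeds the cap $c=c_{t,I_t}$, then set
$$c_{t+1,I_t}=c+\lambda\,g\,(g-c).$$
All other caps stay as they are.

---

The algorithm needs $O(K)$ space and $O(K)$ time per round. The sharing in step 3 is that of [9, 2]. Division by $1+u_{t,i}$ is a logarithmic form of implicit exploration [10, 14, 17]. Arm-dependent ranges were studied in [5], and clipping to a learned range in [7].

The ingredient specific to our problem is step 4. It has to raise the cap fast enough to limit the excess, and slowly enough to limit the variance. The next lemma shows that it does both.

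**Lemma 2.** *Suppose that step 4 raises a cap from $c$ to $c'$ on observing gain $g$. Then $c<c'\le g\le1$, and*
$$g-c\ \le\ \frac1\lambda\ln\frac{c'}c,\qquad\quad c'^2-c^2\ \le\ \lambda g^3.$$

*Proof.* The first claim holds because $0<\lambda g\le1$. It follows that
$$\lambda(g-c)=\frac{c'-c}{g}\le\frac{c'-c}{c'}\le\ln\frac{c'}c,$$
and that $c'^2-c^2=\lambda g(g-c)(c'+c)\le\lambda g(g^2-c^2)\le\lambda g^3$. ∎

### 5.2 Regret Bound

The analysis needs much less than sparsity. It suffices to bound the cubes of those losses that exceed $\Delta$ in absolute value.

**Theorem 3** (Regret Bound). *Let $\Delta\in[0,1]$, $\kappa\ge0$ and $\delta\in(0,1)$. Suppose that the environment always satisfies*
$$\sum_{t=1}^T\sum_{i=1}^K|\ell_{t,i}|^3\,\mathbf 1\{|\ell_{t,i}|>\Delta\}\ \le\ \kappa T.\tag{2}$$
*Let $\Lambda=\ln(5KT/\delta)$ and*
$$\varepsilon=\max\Big\{\Delta\sqrt{\tfrac{SK\Lambda}T},\ \Big(\tfrac{n\kappa S\Lambda^2}T\Big)^{1/3},\ \sqrt{\tfrac{nK\Lambda}T},\ \Lambda\sqrt{\tfrac ST}\Big\}.$$
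*If $\varepsilon\le1/2$, run Algorithm 1 with $\gamma=\varepsilon$, $\eta=S\Lambda/(\varepsilon T)$ and $\lambda=nK\Lambda/(\varepsilon^2T)$. Then with probability at least $1-\delta$, all reference sequences satisfy*
$$R(i_{1:T})\ \le\ 52\,\varepsilon T.$$

*Proof.* See Appendix B. ∎

If $\varepsilon>1/2$, the same bound holds for every learner, because the regret never exceeds $2T$.

### 5.3 The Minimax Regret

**Theorem 4** (Minimax Regret). *There is a universal constant $C$ such that, for the class of $\rho$-sparse environments,*
$$\tfrac1{512}\min\{B,M+D\}\ \le\ \mathcal R\ \le\ \overline{\mathcal R}\ \le\ C\ln(KT)\,\min\{B,M+D\}.$$

*Proof.* The lower bound is Theorem 2. For the upper bound we apply Theorem 3 with $\delta=1/T$. Then $\Lambda=O(\ln(KT))$, and the exceptional event adds at most $2$ to the expectation. Condition (2) holds with $\Delta=0$ and $\kappa=\rho$, which gives $\varepsilon T\le\Lambda(M+D)$. It also holds, in any environment, with $\Delta=1$ and $\kappa=0$, which gives $\varepsilon T\le\Lambda\sqrt{SKT}$. Finally, $\overline{\mathcal R}\le2T$. ∎

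**Comparison.** Up to the logarithmic factor, Theorem 4 improves the leading term of [20] by a factor $n^{1/3}$. It also replaces $nK^3$ by $D$, which is at most $(nT)^{2/3}+K^2$. As a result the bound remains informative up to $K\approx T/n$, instead of $K\approx(T/n)^{1/3}$.

Zheng et al. illustrate their bound with constant $n$ and $\rho$, $S=T^{7/10}$ and $K=T^{3/10}$, where it gives regret of about $T^{9/10}$. Theorem 4 shows that this exponent is optimal, and that it remains attainable with as many as $T^{4/5}$ arms.

## 6 Other Norms

Sparsity is a brittle assumption, as an arbitrarily small perturbation destroys it. For $q>0$, call an environment *$(q,\rho)$-bounded* if $\sum_i|\ell_{t,i}|^q\le\rho$ in every round. These classes grow with $q$, and they all contain the $\rho$-sparse environments.

Against a single fixed arm, the sparse bound of [4] extends to $q=2$. For tracking a pool, the critical exponent is $3$. Define
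$$M_q=\begin{cases}M&\text{if }q\le3,\\ B^{1-3/q}M^{3/q}&\text{if }q>3.\end{cases}$$

**Theorem 5** (Other Norms). *There are universal constants $c,C>0$ such that, for every $q>0$ and the class of $(q,\rho)$-bounded environments,*
$$c\,\min\{B,M_q+D\}\ \le\ \mathcal R\ \le\ \overline{\mathcal R}\ \le\ C\ln(KT)\,\min\{B,M_q+D\}.$$

*Proof.* Theorem 2 applies to each of these classes, and so does the upper bound $O(B\ln(KT))$. This settles the case $M\ge B$. If $q\le3$, then (2) holds with $\Delta=0$ and $\kappa=\rho$, and the proof of Theorem 4 applies unchanged.

So let $q>3$ and $M<B$. Put $\Delta=(M/B)^{3/q}<1$. Then
$$M\Delta^{-q/3}=B\qquad\text{and}\qquad M_q=\Delta B\ge M.$$

*Lower bound.* Let $\rho'=\lfloor\rho\Delta^{-q}\rfloor\ge\rho\Delta^{-q}/2$. Multiplying the losses of a $\rho'$-sparse environment by $\Delta$ makes it $(q,\rho)$-bounded. Since $(n\rho'S)^{1/3}T^{2/3}\ge B/2$, Theorem 2 gives $\mathcal R\ge\Delta B/1024=M_q/1024$. Without scaling it gives $\mathcal R\ge\min\{B,D\}/512$. Averaging the two proves the lower bound.

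*Upper bound.* Condition (2) holds with $\kappa=\rho\Delta^{3-q}$, for which $(n\kappa S)^{1/3}T^{2/3}=\Delta B$. Take $\delta=1/T$. If $B=\sqrt{SKT}$, then Theorem 3 applies with $\varepsilon T\le\Lambda(M_q+D)$.

If $B=T$, the learner first replaces every observed loss of absolute value at most $\Delta$ by zero. Applying this replacement to all losses changes the regret by at most $2\Delta T=2M_q$. The modified losses satisfy (2) with threshold $0$ and the same $\kappa$. So Theorem 3, used with threshold $0$, again has $\varepsilon T\le\Lambda(M_q+D)$. ∎

## 7 Discussion

**Reacting to the Learner.** Our lower bound uses a reference sequence that is fixed in advance, but it relies on the environment's ability to see past pulls. We do not claim it for loss sequences that are fixed in advance. The upper bounds do cover that case.

The reaction need not be quick. Suppose that a found lamp keeps paying for up to $d$ rounds. In Appendix A this only replaces $F$ by $dF$ in the learner's gain, and the bracket in (4) remains nonnegative as long as $d\le m/(8\varepsilon)$. On the plateau, the lower bound of order $M$ therefore survives a delay of $(n-1)T/M$ rounds.

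**What Remains.** A logarithmic gap separates the upper and lower bounds. Our tuning also uses $T$, $S$, $n$ and $\rho$, and we have not determined the price of not knowing them.

## 8 Conclusion

We determined the minimax regret for tracking a small pool of arms under sparse losses and bandit feedback, up to a logarithmic factor. The $T^{2/3}$ rate is inherent in the problem, because an environment can offer gains that a reference sequence collects but that vanish when the learner finds them. A linear-time algorithm matches the lower bound by remembering how large the gains of each arm tend to be. The same construction and algorithm give the rate under every $q$-norm constraint.

## A Lower Bound

*Proof of Lemma 1.* Draw the lamps as in §4.1. Let $F$ be the total number of lamps found, and let $N$ be the number of rounds in which the learner does not pull the safe arm. The learner's total gain is $T/2-N/2+F$.

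**The Cost of Searching.** We first show that
$$\mathbb EN\ \ge\ \frac{\mathbb EF}{2\pi}.\tag{3}$$
Fix a block and a group. Let $N'$ be the number of pulls in this group during this block, and let $F'\in\{0,1\}$ be the number of lamps found there. Condition on the learner's internal randomness and on the lamps of all other pairs of a block and a group.

Consider the play that results if the fixed pair has no lamp. Let $a_1,\dots,a_j$ be the distinct arms of the group that are pulled during the block in this play, in order of their first pull. If instead $a_h$ is lit, the play is the same up to the first pull of $a_h$ in the block, so $F'=1$ and $N'\ge h$. If none of $a_1,\dots,a_j$ is lit, the play is the same throughout the block, so $F'=0$ and $N'\ge j$.

The conditional mean of $F'$ is therefore $\pi j$. Since $\pi j\le\pi G\le1$, the conditional mean of $N'$ is at least
$$(1-\pi j)\,j+\pi\,\frac{j(j+1)}2\ \ge\ j-\frac{\pi j^2}2\ \ge\ \frac j2.$$
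Taking expectations and summing over blocks and groups gives (3).

**The Reference Sequence.** Independently of everything else, choose a group uniformly at random, and a uniformly random set $A$ of $m$ arms within it. Call a block *good* if an arm of $A$ is lit at its start. The number $X$ of good blocks is binomial, with $\lfloor T/L\rfloor$ trials and success probability $m\pi=\varepsilon$.

During each of the first $\min\{X,s\}$ good blocks, let $i_t$ be the arm of $A$ that was lit. In all other rounds let $i_t$ be the safe arm. This sequence depends only on $A$ and the lamps. It has at most $2s$ switches and at most $\min\{m,s\}+1$ distinct arms.

In each block where it leaves the safe arm, the sequence gains $L$ if its lamp is not found, and at least $0$ otherwise. Its total gain is thus at least
$$\frac T2+\frac L2\min\{X,s\}-LF_A,$$
where $F_A$ counts the found lamps that lie in $A$. The set $A$ is independent of the play, and contains each grouped arm with probability $m/(rG)$. Hence $\mathbb EF_A=\frac m{rG}\mathbb EF$. Together with (3), this gives
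$$\mathbb E\,R(i_{1:T})\ \ge\ \frac L2\,\mathbb E\min\{X,s\}+\Big[\frac1{4\pi}-1-\frac{Lm}{rG}\Big]\,\mathbb EF.\tag{4}$$
The bracket is nonnegative, because $1\le1/(8\pi)$ and $Lm/(rG)\le m/(8\varepsilon)=1/(8\pi)$.

**The Number of Good Blocks.** Let $\mu=\mathbb EX\ge\varepsilon T/(2L)$. For integers $x\ge0$, Bernoulli's inequality gives $\min\{x,s\}\ge s\big(1-(1-1/s)^x\big)$, where $0^0=1$. Therefore
$$\mathbb E\min\{X,s\}\ \ge\ s\Big(1-(1-\varepsilon/s)^{\lfloor T/L\rfloor}\Big)\ \ge\ s\big(1-e^{-\mu/s}\big)\ \ge\ \tfrac12\min\{\mu,s\}.$$
Since $L\ge\min\{T,rG/(16\varepsilon)\}$, inequality (4) yields
$$\mathbb E\,R(i_{1:T})\ \ge\ \min\Big\{\frac{\varepsilon T}8,\frac{sL}4\Big\}\ \ge\ \min\Big\{\frac{\varepsilon T}8,\frac{srG}{64\,\varepsilon}\Big\}.$$
The lamps and $A$ are independent of the learner's randomness. So for some fixed choice of them the expected regret is at least this average, and that choice also fixes $i_{1:T}$. ∎

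## B Regret Bound

Let $\mathbb E_t$ denote expectation given $\ell_t$ and everything that happened before round $t$. Suppose that $Y_t>0$ is determined by the end of round $t$. Then $\prod_tY_t/\mathbb E_tY_t$ has mean one. By Markov's inequality and $\ln z\le z-1$, with probability at least $1-\beta$,
$$\sum_t\ln Y_t\ \le\ \sum_t(\mathbb E_tY_t-1)+\ln\tfrac1\beta.\tag{5}$$
For $X_t\in[0,1]$ we have $e^{X_t}-1\le2X_t$ and $e^{-X_t}-1\le-X_t/2$. Taking $Y_t=e^{\pm X_t}$ shows that each of the following holds with probability at least $1-\beta$:
$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+\ln\tfrac1\beta,\qquad\quad\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\ln\tfrac1\beta.\tag{6}$$

*Proof of Theorem 3.* We have $\Lambda\ge1$, and the definition of $\varepsilon$ implies
$$\lambda\le1,\qquad\eta\le\eta\Lambda\le\varepsilon,\qquad\eta K\Delta^2\le\varepsilon,\qquad\eta\,n\kappa\Lambda\le\varepsilon^2,\qquad2\Lambda\le\varepsilon^2T.\tag{7}$$
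In particular the parameters are valid inputs. By Lemma 2 the caps are nondecreasing and lie in $[\Delta,1]$. We abbreviate
$$x_{t,i}=(-\ell_{t,i}-c_{t,i})_+,\qquad y_{t,i}=(\ell_{t,i}+c_{t,i})_+,\qquad a_{t,i}=|\ell_{t,i}|^3\,\mathbf 1\{|\ell_{t,i}|>\Delta\}.$$
Thus $x_{t,i}$ is the excess of the gain over the cap, and
$$y_{t,i}-c_{t,i}=\ell_{t,i}+x_{t,i}\ \ge\ \ell_{t,i}.\tag{8}$$
Let $\chi_{t,i}$ indicate that round $t$ explores and draws arm $i$, so that $\mathbb E_t\chi_{t,i}=\gamma/K$. Below we exclude five events, each of probability at most $\delta/5$.

**The Excess.** Every cap starts at $K^{-1/2}$ or above. So the first inequality of Lemma 2 telescopes to $\sum_t\chi_{t,i}x_{t,i}\le\ln K/(2\lambda)$. Apply the second part of (6) to $X_t=\chi_{t,i}x_{t,i}$, with $\beta=\delta/(5K)$ for each arm. Then all arms satisfy
$$\sum_tx_{t,i}\ \le\ \frac K\gamma\Big(\frac{\ln K}\lambda+2\Lambda\Big)\ \le\ \frac{3K\Lambda}{\gamma\lambda}\ =\ \frac{3\varepsilon T}n.$$
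A reference sequence uses at most $n$ arms, so
$$\sum_tx_{t,i_t}\ \le\ 3\varepsilon T.\tag{9}$$

**The Caps.** Let $V=\sum_ic_{T+1,i}^2$. Caps are raised only by gains larger than $\Delta$. So the second inequality of Lemma 2 gives $V\le K\Delta^2+1+\lambda\sum_tX_t$, where now $X_t=\sum_i\chi_{t,i}a_{t,i}\in[0,1]$. By (2) we have $\sum_t\mathbb E_tX_t\le\gamma\kappa T/K$. The first part of (6) with $\beta=\delta/5$, followed by (7), gives
$$\eta V\ \le\ \eta\Big(K\Delta^2+1+\frac{2n\kappa\Lambda}\varepsilon+\Lambda\Big)\ \le\ 5\varepsilon.\tag{10}$$

**The Normalisers.** Within a round we drop the index $t$. We have
$$\mathbb E_t\frac1{1+u_i}=1-\frac{p_i\,\eta y_i}{p_i+\eta y_i},\qquad\text{where}\qquad0\le\frac{p_i\,\eta y_i}{p_i+\eta y_i}=\eta y_i-\frac{\eta^2y_i^2}{p_i+\eta y_i}.$$
Using $1\le e^{\eta c_i}\le1+\eta c_i+\eta^2$ and then (8), we find
$$\mathbb E_tZ_t\ \le\ 1+\eta\sum_iw_i(c_i-y_i)+\eta^2+\eta b_t\ \le\ 1-\eta\langle w_t,\ell_t\rangle+\eta^2+\eta b_t,$$
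where
$$b_t=\sum_i\frac{\eta\,w_iy_i^2}{p_i+\eta y_i}.$$
To bound the $i$th term of $b_t$, note that $p_i\ge w_i/2$, and distinguish two cases.

- If $\ell_i\le c_i$, then $y_i\le2c_i$, and the term is at most $8\eta c_i^2$.
- If $\ell_i>c_i$, then $\ell_i>\Delta$ and $y_i\le2\ell_i$. Since $p_i+\eta y_i\ge\sqrt{2\eta w_iy_i}$, the term is at most $\sqrt{\eta w_iy_i^3/2}\le2\sqrt{\eta w_ia_i}$.

Sum over arms and rounds. The Cauchy–Schwarz inequality and (2), followed by (10) and (7), give
$$\sum_tb_t\ \le\ 8\eta VT+2T\sqrt{\eta\kappa}\ \le\ 42\,\varepsilon T.$$
Now (5), with $Y_t=Z_t$ and $\beta=\delta/5$, and $\eta\le\varepsilon$ yield
$$\sum_t\ln Z_t\ \le\ -\eta\sum_t\langle w_t,\ell_t\rangle+43\,\eta\varepsilon T+\ln\tfrac5\delta.\tag{11}$$

**The Reference Sequence.** There are at most $(KT)^S$ reference sequences, and $\mathbb E_tu_{t,i}=\eta y_{t,i}$. Apply (5) to $Y_t=1+u_{t,i_t}$ for each of them, with $\beta=\delta/(5(KT)^S)$. Then all of them satisfy
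$$\sum_t\ln(1+u_{t,i_t})\ \le\ \eta\sum_ty_{t,i_t}+S\ln(KT)+\ln\tfrac5\delta.\tag{12}$$
By step 3, the ratio $w_{t+1,i_{t+1}}/v_{t,i_t}$ is at least $1-1/T$ if $i_{t+1}=i_t$, and at least $1/(KT)$ otherwise. As $w_{1,i_1}=1/K$ and $v_{T,i_T}\le1$, it follows that
$$\sum_t\Big(\eta c_{t,i_t}-\ln(1+u_{t,i_t})-\ln Z_t\Big)=\sum_t\ln\frac{v_{t,i_t}}{w_{t,i_t}}\ \le\ S\ln(KT)+1.\tag{13}$$
Add (11), (12) and (13), and note that
$$2S\ln(KT)+2\ln\tfrac5\delta+1\ \le\ 3S\Lambda\ =\ 3\eta\varepsilon T.$$
Dividing by $\eta$ and using (8) and (9), we obtain
$$\sum_t\langle w_t,\ell_t\rangle-\sum_t\ell_{t,i_t}\ \le\ \sum_tx_{t,i_t}+46\,\varepsilon T\ \le\ 49\,\varepsilon T.\tag{14}$$

**The Learner's Loss.** Finally, $\mathbb E_t\ell_{t,I_t}=\langle p_t,\ell_t\rangle\le\langle w_t,\ell_t\rangle+2\gamma$. By the Hoeffding–Azuma inequality [6, Lemma A.7] and (7), with probability at least $1-\delta/5$,
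$$\sum_t\ell_{t,I_t}-\sum_t\langle w_t,\ell_t\rangle\ \le\ 2\gamma T+\sqrt{2T\ln(5/\delta)}\ \le\ 3\varepsilon T.$$
Adding this to (14) proves the theorem. ∎
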